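\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,framed,tikz,enumitem,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\cD}{\mathcal{D}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\ind}[1]{\mathbf{1}(#1)}
\newcommand{\lp}{\ell^{\mathrm{precision}}}
\newcommand{\lr}{\ell^{\mathrm{recall}}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\Hit}{\mathrm{Hit}}
\newcommand{\Cert}{\mathrm{Cert}}
\newcommand{\Share}{\mathrm{Share}}
\newcommand{\cost}{\mathrm{cost}}
\newcommand{\KL}{\mathrm{KL}}
\renewcommand{\epsilon}{\varepsilon}
\renewcommand{\hat}{\widehat}
\allowdisplaybreaks

\title{Constant, Linear or Quadratic: The Price of Large Label Sets\\
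in Semi-Realizable Precision and Recall Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\emph{Precision} and \emph{recall} measure the two ways in which a predicted set can be wrong. Cohen, Mansour, Moran and Shao study how to control both when every training input reveals a single random label of its true set. In their semi-realizable setting, some hypothesis in a finite class $\cH$ outputs only correct labels and has recall loss $r$. They show that a learner can compete with this hypothesis if the true sets have size at most $C$, and that some dependence on $C$ is unavoidable.

We determine this dependence for every requested precision loss $p'$ and recall loss $r'\ge r$. Apart from requests that need no data, exactly three rates occur:
\[
\Theta(\log|\cH|),\qquad \Theta(C\log|\cH|),\qquad \Theta(C^2\log|\cH|).
\]
We find the two boundaries between them in closed form. For example, when $r=r'=1/2$, the dependence on $C$ disappears for $p'\ge 1/4$, is linear for $(\sqrt2-1)/4\le p'<1/4$, and is quadratic below that. The lower bounds hold for all learners, and a randomized improper learner matches them. For precision loss at most $\epsilon$ we obtain the tight bound $\Theta(C^2\log|\cH|/\epsilon^2)$, even if the learner needs to keep only a small constant recall.
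\end{abstract}

\section{Introduction}

A system that tags photos or recommends films returns a set. Its \emph{precision loss} is the fraction of returned items that are wrong, and its \emph{recall loss} is the fraction of correct items that it leaves out. Training data for such systems seldom lists all the correct items. Cohen, Mansour, Moran and Shao~\cite{CMMS25} model this by showing the learner, for each training input $x$, one uniformly random label from the true set $T(x)$. Recall can then be estimated directly, while precision cannot.

One case that they single out is the \emph{semi-realizable} setting. Here the class contains a cautious hypothesis $g^\dagger$, which never outputs a wrong label but misses an $r$ fraction of the correct ones on average. They prove two results about it. On the positive side, $g^\dagger$ maximizes the expectation of the observable quantity $\ind{v\in g(x)}/|g(x)|$, where $v$ is the revealed label. If $|T(x)|\le C$ everywhere, a hypothesis with precision loss $p$ falls short of the maximum by at least $p/C$, so enough samples expose it~\cite[Theorem 5]{CMMS25}. On the negative side, no sample size that is independent of $C$ suffices to match both losses of $g^\dagger$~\cite[Theorem 6]{CMMS25}. The guarantee they offer without a bound on $C$ is precision loss $5r$ at recall loss $r$~\cite[Theorem 4]{CMMS25}.

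Detecting a gap of order $1/C$ by averaging takes about $C^2$ samples, which is a heavy price when an input can have thousands of correct labels. Could a better statistic lower this price? How much precision or recall must be given up before it drops, and what does it drop to? We answer all three questions. The price falls in two abrupt steps, from $C^2$ to $C$ and from $C$ to a constant (Figure~\ref{fig:phases}).

\begin{figure}[ht]
\centering
\begin{tikzpicture}[x=11cm,y=11cm]
\fill[black!6] (0,0)--(0,0.4)--(0.6,0.4)--(1,0)--cycle;
\fill[blue!18] plot[domain=0:0.5,samples=40] (\x,{\x*(1-\x)}) --(0.75,0.25)--(1,0)--cycle;
\fill[red!25] (0,0)--(0.8284,0.1716)--(1,0)--cycle;
\draw[thick,blue] plot[domain=0:0.5,samples=40] (\x,{\x*(1-\x)}) --(0.75,0.25)--(0.8284,0.1716);
\draw[thick,red] (0,0)--(0.8284,0.1716)--(1,0);
\draw[dashed] (0.6,0.4)--(0.75,0.25);
\draw[->] (0,0)--(1.05,0) node[right] {$r=r'$};
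\draw[->] (0,0)--(0,0.43) node[above] {$p'$};
\draw (0.5,0)--(0.5,-0.008) node[below] {$1/2$};
\draw (1,0)--(1,-0.008) node[below] {$1$};
\draw (0,0.25)--(-0.008,0.25) node[left] {$1/4$};
\node at (0.25,0.32) {$\log|\cH|$};
\node at (0.5,0.18) {$C\log|\cH|$};
\node at (0.7,0.06) {$C^2\log|\cH|$};
\node at (0.88,0.33) {no data needed};
\end{tikzpicture}
\caption{The sample complexity of reaching precision loss $p'$ while matching the recall loss $r$ of the cautious hypothesis.}
\label{fig:phases}
\end{figure}

\paragraph{Our Contributions}
Let $p'$ and $r'\ge r$ be the requested precision and recall losses. We give explicit functions $P_0(r,r')\ge P_1(r,r')>0$ with the following properties.
\begin{itemize}
\item \textbf{The Quadratic Regime:} If $p'<P_1$, then $\Theta(C^2\log|\cH|)$ samples are necessary and sufficient. For precision loss at most $\epsilon$, the bound is $\Theta(C^2\log|\cH|/\epsilon^2)$ for every fixed $r'<1$. So the statistic of~\cite{CMMS25} cannot be improved in $C$, $\epsilon$ or $|\cH|$, even by sacrificing most of the recall.
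\item \textbf{The Linear Regime:} If $P_1\le p'<P_0$, the sample complexity is $\Theta(C\log|\cH|)$. This regime can be wide. For fixed $r'$ and small $r$, it extends from $p'$ of order $r^2$ to $p'$ of order $r$.
\item \textbf{The Size-Free Regime:} The dependence on $C$ can be removed if and only if $p'\ge P_0$. For $r'=r\le 1/2$, this says that the bound $5r$ can be improved to $r(1-r)$ by a randomized predictor, and no further.
\end{itemize}

\paragraph{Related Work}
The closest work is~\cite{CMMS25}. To our knowledge, its Theorems 4--6 are the best previous results for this setting. We borrow three things from it: the statistic above, the mixture of small and very large targets in its Theorem 6, and the randomly subsampled targets in its Theorem 2. Our quadratic upper bound is a gap-free form of its Theorem 5. The quantitative lower bounds, the linear regime, the two boundaries and the algorithm that attains them are new here.

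Later papers treat online set learning with precision and recall feedback~\cite{CMMS26}, predicting one of several correct answers~\cite{HMPSW26}, and proper binary classification from positive examples~\cite{BMMZ26}. Single-positive multi-label learning was studied empirically in~\cite{Cole21}. With fully labeled data, competing with the best classifier that has no false positives is the reliable learning problem of~\cite{KKM12}. Using surely positive points to calibrate an unknown observation rate is a standard idea in learning from positive and unlabeled data~\cite{EN08}. In our setting this rate, $1/|T(x)|$, changes with the input, and the learner does not know which hypothesis supplies the sure positives.

Our algorithm also draws on familiar tools: pairwise tests between hypotheses~\cite{DL01}, a minimax argument to produce an improper output~\cite{BKM19}, abstention when an ensemble disagrees~\cite{FMS04}, and leave-one-out symmetry~\cite{HLW94}.

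\section{Model}

We work in the model of~\cite{CMMS25}. There is an input space $\cX$, a finite label space $\cY$ of arbitrary size, and a finite class $\cH$ of set functions $g:\cX\to2^{\cY}$. An unknown target assigns a nonempty set $T(x)\subseteq\cY$ to every input. The training set consists of $m$ independent pairs $(x,v)$, where $x$ is drawn from an unknown distribution $\cD$ and $v$ is uniform in $T(x)$. For two sets $S$ and $T$, let
\[
\lp(S,T)=\frac{|S\setminus T|}{|S|},\qquad \lr(S,T)=\frac{|T\setminus S|}{|T|}.
\]
Throughout, $0/0=0$. Thus the empty set has zero precision loss, as in~\cite{CMMS25}.

A learner outputs a \emph{predictor} $f$, which maps every input to a possibly random subset of $\cY$. Its losses $\lp(f)$ and $\lr(f)$ are the expectations of $\lp(f(x),T(x))$ and $\lr(f(x),T(x))$ over $x\sim\cD$ and the randomness of $f$. The lower bounds of~\cite{CMMS25} likewise average over the learner's randomness.

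\paragraph{The Semi-Realizable Objective}
We call $(\cD,T)$ an \emph{$(r,C)$-instance} for $\cH$ if some $g^\dagger\in\cH$ satisfies
\[
\emptyset\ne g^\dagger(x)\subseteq T(x)\ \text{ and }\ |T(x)|\le C\quad\text{for $\cD$-almost all }x,\qquad\text{and}\qquad \lr(g^\dagger)\le r.
\]
The statistic of~\cite{CMMS25} divides by $|g^\dagger(x)|$, so nonemptiness is implicit there. Remark~\ref{rem:empty} shows that it is needed.

Fix $0<r\le r'<1$ and $p'\ge0$. The \emph{sample complexity} $m(N,C,\epsilon)$ is the least $m$ with the following property. For all $\cX$, $\cY$ and $\cH$ with $|\cH|\le N$, there is a learner that, given $m$ examples from any $(r,C)$-instance, outputs with probability at least $2/3$ a predictor satisfying
\[
\lp(f)\le p'+\epsilon,\qquad \lr(f)\le r'+\epsilon.
\]
The learner may know $\cH$ and all the parameters. If $p'\ge1-r'$, it needs no data: it can output $\cY$ with probability $1-r'$ and $\emptyset$ otherwise.

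\begin{framed}
\centering
\textbf{For $p'<1-r'$, how does $m(N,C,\epsilon)$ grow with the size bound $C$?}
\end{framed}

Large sets can hide precision errors in two ways, and the two have different costs.

\begin{example}\label{ex:two}
Suppose the input space is so large that no input is seen twice.

\emph{Dilution.} The hypotheses output $\{1\}$ and $\{2\}$, and one of them is $g^\dagger$. On half of the inputs the target is $\{1,2\}$. On the others it consists of $g^\dagger(x)$ and $C-1$ unrelated labels. The other hypothesis has precision loss $1/2$. Yet the two labels appear with frequencies $\frac14+\frac1{2C}$ and $\frac14$, and telling these apart takes about $C^2$ examples.

\emph{Thinning.} One hypothesis outputs a set $A$ of $C$ labels, and the other outputs a single label $o\in A$. Either the target is always $A$, or it is a random tenth of $A$ that contains $o$. The first hypothesis has precision loss $0$ or $9/10$ accordingly. The only evidence is the frequency of $o$, which is $1/C$ or $10/C$, and telling these apart takes about $C$ examples.
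\end{example}

\section{Main Results}

\paragraph{The Two Boundaries}
The upper boundary is
\[
P_0(r,r')=s(r)\,(1-r'),\qquad\text{where}\quad
s(r)=\begin{cases} r & r\le 1/2,\\[1mm] \dfrac1{4(1-r)} & 1/2\le r\le 3/4,\\[3mm] 1& r\ge 3/4.\end{cases}
\]
For the lower boundary, let $\lambda(t)=\frac{t^2}{4(1-t)}$ and $\tau=2\sqrt2-2$. The function $\lambda$ is increasing on $[0,\tau]$ and $\lambda(\tau)=1$. Define
\[
P_1(r,r')=\max_{0<t\le\tau}\ \lambda(t)\bigl(\min\{1,r/t\}-r'\bigr).
\]

\begin{theorem}\label{thm:main}
Fix $0<r\le r'<1$ and $0\le p'<1-r'$. For every sufficiently small $\epsilon>0$, every sufficiently large $N$ and every $C\ge1$,
\[
m(N,C,\epsilon)=\begin{cases}
\Theta(\log N)& \text{if } p'\ge P_0(r,r'),\\
\Theta(C\log N)& \text{if } P_1(r,r')\le p'<P_0(r,r'),\\
\Theta(C^2\log N)& \text{if } p'<P_1(r,r').
\end{cases}
\]
The thresholds on $\epsilon$ and $N$ depend only on $r,r',p'$. The implied constants depend only on $r,r',p',\epsilon$.
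\end{theorem}

The maximum that defines $P_1$ is easy to evaluate. If $r\ge\tau$, then $P_1=P_0=1-r'$. If $r<\tau$, the maximum is attained in $[r,\tau]$. There the objective equals $\frac{t(r-r't)}{4(1-t)}$, and its derivative has the sign of $(1-t)^2-(1-r/r')$. Writing $t^*=1-\sqrt{1-r/r'}$, we get
\[
P_1(r,r')=\begin{cases}
\dfrac{1+\sqrt2}{2}\,r-r' & t^*\ge\tau,\\[3mm]
\dfrac14\bigl(\sqrt{r'}-\sqrt{r'-r}\bigr)^2 & r\le t^*\le\tau,\\[3mm]
\dfrac{r^2(1-r')}{4(1-r)} & t^*\le r.
\end{cases}
\]
In particular, $P_1(r,r)=\frac{\sqrt2-1}{2}\,r$ for $r\le\tau$.

All three regimes are nonempty whenever $r<\tau$. Indeed, $\frac{r-r't}{1-t}$ is nonincreasing in $t$, so $0<P_1\le\frac{\tau r}{4(1-r)}(1-r')<P_0$. If $r<3/4$, then also $P_0<1-r'$, so the size-free regime contains requests that need data.

Theorem~\ref{thm:main} follows immediately from the next two theorems.

\paragraph{Lower Bounds}
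These apply to every learner, whether proper or improper, deterministic or randomized.

\begin{theorem}\label{thm:lower}
Fix $0<r\le r'<1$ and $0\le p'<1-r'$. There are positive constants $c,\epsilon_0,N_0,C_0$, depending only on $r,r',p'$, such that for all $\epsilon\le\epsilon_0$, $N\ge N_0$ and $C\ge1$:
\begin{enumerate}[label=(\alph*)]
\item $m(N,C,\epsilon)\ge c\log N$;
\item if $p'<P_0(r,r')$, then $m(N,C,\epsilon)\ge c\,C\log N$;
\item if $p'<P_1(r,r')$, then $m(N,C,\epsilon)\ge c\,C^2\log N$;
\item if $p'=0$ and $C\ge C_0$, then $m(N,C,\epsilon)\ge c\,C^2\log N/\epsilon^2$.
\end{enumerate}
\end{theorem}

\paragraph{Upper Bounds}
The matching algorithms work on the boundaries themselves.

\begin{theorem}\label{thm:upper}
Let $0<r\le r'<1$, $\epsilon,\delta\in(0,1/2)$ and $|\cH|\le N$. There are learners that, on every $(r,C)$-instance, output with probability at least $1-\delta$ a predictor $f$ with $\lr(f)\le r'+\epsilon$ and
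\begin{enumerate}[label=(\alph*)]
\item $\lp(f)\le P_0(r,r')+\epsilon$, using $O\bigl(\log(N/\delta)/(r\epsilon)^4\bigr)$ examples;
\item $\lp(f)\le P_1(r,r')+\epsilon$, using $O\bigl(C\log(N/\delta)/(r\epsilon)^4\bigr)$ examples;
\item $\lp(f)\le\epsilon$, using $O\bigl(C^2\log(N/\delta)/\epsilon^2\bigr)$ examples.
\end{enumerate}
The implied constants are absolute. Part (a) requires neither the size bound nor that $g^\dagger(x)$ be nonempty.
\end{theorem}

\begin{remark}
In the notation of~\cite{CMMS25}, with the promised losses read as upper bounds and randomized predictors allowed, we obtain for $0<r\le r'<1$ that $(0,r)\Rightarrow(p',r')$ holds if and only if $p'\ge P_0(r,r')$.
\end{remark}

\begin{remark}\label{rem:random}
Randomized predictors matter only when $\cD$ has heavy atoms. If $\cX$ is countable, draw $f(x)$ once for each $x$, independently. By Hoeffding's inequality, each loss of the resulting set function exceeds that of $f$ by more than $\epsilon$ with probability at most $\exp(-2\epsilon^2/\max_x\cD(x))$.
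\end{remark}

\section{Proof Overview}

\paragraph{Three Weights for One Comparison}
A label of $T(x)$ is revealed with probability $1/|T(x)|$, and any other label with probability zero. So we can compare two sets $G$ and $G'$ by how often their labels are revealed on average:
\begin{equation}\label{eq:W}
W_w(G,G';v)=w\cdot\left(\frac{\ind{v\in G}}{|G|}-\frac{\ind{v\in G'}}{|G'|}\right).
\end{equation}
The weight $w$ may depend on the two sets. If $G$ and $G'$ are nonempty and $G\subseteq T$, then for uniform $v\in T$,
\begin{equation}\label{eq:mean}
\E_v\,W_w(G,G';v)=\frac{w}{|T|}\,\lp(G',T).
\end{equation}
The three regimes correspond to three weights.
\begin{itemize}
\item With $w=C$ we recover the comparison in~\cite{CMMS25}. It detects all precision errors, and its variance can be of order $C^2$.
\item With $w=\max(|G|,|G'|)$, the mean is at least $|G'\setminus T|/|T|$. This detects thinning, but not dilution. We show that the variance is only $O(C)$ times one plus the mean.
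\item With $w=\min(|G|,|G'|)$, the comparison lies in $[-1,1]$, so estimating it has no cost in $C$. It detects neither thinning nor dilution.
\end{itemize}

\paragraph{Hedging Against Undetected Errors}
With the two cheaper weights, the learner cannot find a precise hypothesis, so it hedges. It forms a committee of plausible hypotheses and outputs the union $A$ of their sets, with a probability that decreases as the members disagree. Since $g^\dagger(x)\subseteq T(x)$, the fraction of $A$ outside $g^\dagger(x)$ bounds the precision loss of $A$. Once thinning has been ruled out, this fraction needs to be charged only on examples whose label falls outside $A$.

The learner does not know $g^\dagger$, so it makes this charge small for all plausible hypotheses at once. By the minimax theorem, it suffices to handle a hypothesis drawn from a known distribution. We draw the committee from the same distribution, which makes the unknown hypothesis exchangeable with the members. What remains is an optimization over two scalar random variables, and it yields $P_0$ and $P_1$.

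\paragraph{Making Every Hedge Equally Bad}
For the lower bounds we tune the two constructions of Example~\ref{ex:two}. Fix an exchange rate $\lambda\le1$ between precision and recall. We choose the parameters so that, at this rate, no output is noticeably better than the empty set for a learner that has learned nothing. Subject to this, we make the recall loss of $g^\dagger$ as small as possible. We then place about $\log N$ independent copies side by side. A successful learner must gain a constant amount of information per copy, while one example supplies only $O(1/C)$ under thinning and $O(1/C^2)$ under dilution.

\section{Algorithms and Proofs}

\paragraph{Notations}
We write $W_{\min}$, $W_{\max}$ and $W_C$ for~\eqref{eq:W} with the three weights above. All three change sign when $G$ and $G'$ are swapped. For hypotheses $g,g'$, we write $W_w(g,g')$ for the function $(x,v)\mapsto W_w(g(x),g'(x);v)$. The symbol $\hat\E$ denotes the average over the training set, and logarithms are natural.

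\subsection{Lower Bounds}

All four parts of Theorem~\ref{thm:lower} come from one reduction.

\begin{definition}
A \emph{gadget} consists of a finite label space $\cY$, a random secret $\omega$ in a finite set $\Omega$ with $|\Omega|\ge2$, a nonempty set $G_\omega$ for every secret, and a conditional law, given $\omega$, of a random set $T$ with $G_\omega\subseteq T\subseteq\cY$ and $|T|\le C$. Let $\nu_\omega$ be the law of a uniform element of $T$ given $\omega$. For a rate $\lambda\in(0,1]$ and $S\subseteq\cY$, let
\[
\cost_\omega(S)=\E\bigl[\lp(S,T)/\lambda+\lr(S,T)\ \big|\ \omega\bigr].
\]
The gadget has \emph{parameters} $(\lambda,t,\eta,R,K)$, where $\eta>0$ and $R\ge1$, if
\begin{enumerate}[label=(G\arabic*)]
\item $\E\,\lr(G_\omega,T)\le t$;
\item $\E_\omega\,\cost_\omega(S)\ge1-\eta$ for all $S$;
\item $|\cost_\omega(S)-\cost_{\omega'}(S)|\le R$ for all $S,\omega,\omega'$;
\item some distribution $\nu$ satisfies $\KL(\nu_\omega\|\nu)\le K$ for all $\omega$.
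\end{enumerate}
\end{definition}

\begin{lemma}\label{lem:reduction}
Suppose a gadget has parameters $(\lambda,t,\eta,R,K)$, and $\mu\in(0,1]$ satisfies
\begin{equation}\label{eq:slack}
\mu t\le r-2\eta\qquad\text{and}\qquad \frac{p'+\epsilon}{\lambda}+r'+\epsilon\le\mu-4\eta.
\end{equation}
Let $d=\lfloor\log N/\log|\Omega|\rfloor$. If $d\ge3R^2/\eta^2$ and $m=m(N,C,\epsilon)$ is finite, then $mK\ge3\eta^2d/R^2$.
\end{lemma}

\begin{lemma}[Thinning]\label{lem:thin}
For every $r,\eta\in(0,1)$ and $C\ge(5/\eta)^3$, there is a gadget with $|\Omega|=2$ and parameters
\[
\lambda=s(r),\qquad t=\min\{r,3/4\},\qquad \eta,\qquad R=\frac2{s(r)},\qquad K=\frac{5\log(5/\eta)}{\eta\,C}.
\]
\end{lemma}

\begin{lemma}[Dilution]\label{lem:dilute}
Let $t\in(0,\tau)$ be rational, and let $n$ be a positive integer such that $nt/2$ is an integer. For every $\eta\in(0,1)$, $\alpha\in(0,1]$ and $C\ge2n/\eta$, there is a gadget with $|\Omega|\le2^n$ and parameters
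\[
\lambda=\alpha\,\lambda(t),\qquad t,\qquad \eta,\qquad R=\frac2{\lambda(t)},\qquad K=\frac{6n^2\alpha^2}{C^2}.
\]
\end{lemma}

We derive the theorem first and then prove the three lemmas.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
In each part, $|\Omega|$, $\eta$ and $R$ will depend only on $r,r',p'$. For $N\ge N_0$, Lemma~\ref{lem:reduction} then gives $m(N,C,\epsilon)\ge c'\log N/K$, where $c'>0$ depends only on $r,r',p'$.

(a) Take $\lambda=\mu=1$ and $t=0$. Since $p'+r'<1$, condition~\eqref{eq:slack} holds for all small enough $\eta$ and $\epsilon$. Let $n=\lceil1/\eta\rceil$, let $\omega$ be uniform in $\cY=\Omega=[n]$, and let $G_\omega=T=\{\omega\}$. The empty set has cost $1$, and every nonempty set has expected precision loss $1-1/n$. So this gadget has parameters $(1,0,\eta,2,\log n)$ for every $C\ge1$.

By (a), after decreasing $c$, it suffices to prove (b) and (c) for $C$ larger than a constant.

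(b) The assumption says that $p'/s(r)+r'<1$. Choose $\mu$ strictly between the two sides. Then $\mu\min\{r,3/4\}<r$, so~\eqref{eq:slack} holds for the gadget of Lemma~\ref{lem:thin} once $\eta$ and $\epsilon$ are small enough.

(c) By continuity, some rational $t\in(0,\tau)$ satisfies $p'/\lambda(t)+r'<\min\{1,r/t\}$. Choose $\mu$ strictly between the two sides. Then $\mu t<r$, so~\eqref{eq:slack} holds for the gadget of Lemma~\ref{lem:dilute} with $\alpha=1$ once $\eta$ and $\epsilon$ are small enough.

(d) Choose a rational $t\in(0,\min\{r,\tau\})$, and let $\mu=1$ and $\eta=\min\{(r-t)/2,\,(1-r')/6\}$. For $\epsilon\le\eta\lambda(t)$, apply Lemma~\ref{lem:dilute} with $\alpha=\epsilon/(\eta\lambda(t))$. Its rate is $\lambda=\epsilon/\eta$, so $\epsilon/\lambda+r'+\epsilon\le r'+2\eta\le1-4\eta$. Thus~\eqref{eq:slack} holds, and $K=O(\epsilon^2/C^2)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:reduction}]
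Let $J$ be sufficiently large in terms of $m,\lambda,\eta$. Let $\cX=\{x_0\}\cup([d]\times[J])$. The distribution $\cD$ gives mass $1-\mu$ to $x_0$ and spreads the rest uniformly. Fix a label $y_0$. For $\theta\in\Omega^d$, define
\[
g_\theta(x_0)=\{y_0\},\qquad g_\theta(i,j)=G_{\theta_i}.
\]
These hypotheses form a class of size at most $N$. Take a learner that succeeds on this class with $m$ examples.

Draw the secrets $\theta_1,\dots,\theta_d$ independently. Set $T(x_0)=\{y_0\}$, and draw the sets $T(i,j)$ independently from the gadget's law given $\theta_i$. Run the learner on this target, and call its output $f$.

\emph{The instance is usually valid.} The conditional mean of $\lr(g_\theta)$ given $\theta$ is an average of $d$ independent terms in $[0,1]$, each with mean at most $\mu t$. It exceeds $\mu t+\eta$ with probability at most $e^{-2\eta^2d}<0.01$. For large $J$, the loss $\lr(g_\theta)$ exceeds its conditional mean by more than $\eta$ with probability at most $0.01$. By~\eqref{eq:slack}, we have an $(r,C)$-instance with probability at least $0.98$. Hence, with probability at least $0.65$,
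\begin{equation}\label{eq:success}
\lp(f)/\lambda+\lr(f)\le\mu-4\eta.
\end{equation}

\emph{Averaging over the target sets.} Define
\[
\Phi(\theta,f)=\frac{\mu}{dJ}\sum_{i,j}\E_{S\sim f(i,j)}\,\cost_{\theta_i}(S).
\]
Condition on $\theta$, the training set and the learner's coins. This fixes $f$, and the sets $T(i,j)$ at unobserved inputs remain independent with their original laws. At most $m$ inputs were observed, and each input $(i,j)$ contributes between $0$ and $2/(\lambda J)$ to the left side of~\eqref{eq:success} and to $\Phi$. By Chebyshev's inequality, for large $J$ the left side of~\eqref{eq:success} is at least $\Phi(\theta,f)-\eta$ with probability at least $0.99$. So the event
\[
\mathcal{E}=\{\Phi(\theta,f)\le\mu-3\eta\}
\]
has probability at least $0.64$. It depends only on $\theta$, the training set and the coins.

\emph{Changing the measure.} Let $\Pr_1$ be the experiment in which each occurrence of an input $(i,j)$ receives an independent label from $\nu_{\theta_i}$. It agrees with the real experiment unless some input $(i,j)$ repeats, which has probability at most $m^2/J$. So $\Pr_1(\mathcal{E})\ge1/2$ for large $J$.

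Let $\Pr_0$ be the experiment in which these labels are drawn from $\nu$ instead. By (G4) and the chain rule, $\KL(\Pr_1\|\Pr_0)\le mK$. Under $\Pr_0$, the output $f$ is independent of $\theta$. Given $f$, the quantity $\Phi(\theta,f)$ is a sum of $d$ independent terms. Each ranges over an interval of length at most $R/d$ by (G3), and their sum has mean at least $\mu-\eta$ by (G2). Hoeffding's inequality gives $\Pr_0(\mathcal{E})\le\exp(-8\eta^2d/R^2)$. By the data processing inequality,
\[
mK\ \ge\ \Pr_1(\mathcal{E})\log\frac1{\Pr_0(\mathcal{E})}-\log2\ \ge\ \frac{4\eta^2d}{R^2}-\log2\ \ge\ \frac{3\eta^2d}{R^2}.\qedhere
\]
\end{proof}

The two remaining gadgets share some features. Given a constant $\zeta\in(0,1/2)$, the label space consists of a core $A$ and $M=\lceil C/\zeta^2\rceil$ other labels, called \emph{fillers}. To \emph{pad} a subset of $A$ is to add distinct uniformly random fillers until it has size $C$. Write $\bar\nu=\E_\omega\nu_\omega$. For nonempty $S$,
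\begin{equation}\label{eq:cost}
\E_\omega\,\cost_\omega(S)=\frac1{\lambda|S|}\sum_{y\in S}\Pr(y\notin T)+1-\bar\nu(S).
\end{equation}
Both gadgets treat the fillers symmetrically, which gives the first two of the following facts.
\begin{enumerate}[label=(F\arabic*)]
\item Each filler $y$ has $\Pr(y\notin T)\ge1-C/M\ge1/2$.
\item If $|S|\le C/\zeta$, the fillers in $S$ have total $\bar\nu$-mass at most $|S|/M\le\zeta$.
\item If $|S|>C/\zeta$, then $\lp(S,T)\ge1-\zeta$ because $|T|\le C$. As $\lambda\le1$, the cost of $S$ is at least $1-\zeta$.
\end{enumerate}

\begin{proof}[Proof of Lemma~\ref{lem:thin}]
Let $(a,z)=(1,t)$ if $t\le1/2$, and $(a,z)=(2(1-t),\,1/2)$ otherwise. In both cases
\[
a\le1,\qquad z\le1/2,\qquad a(1-z)=1-t,\qquad z/a=s(r)=\lambda.
\]
Let $\zeta=\eta/5$, so that $C\ge\zeta^{-3}$, and let $C'=\lceil\zeta C\rceil\le2\zeta C$. The core $A$ has $\lceil aC\rceil$ labels, one of which is called $o$. Let $T^+$ be $A$ after padding. There are two secrets.
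\begin{itemize}
\item \textbf{Wide}, with probability $1-z$: here $G_\omega=A$ and $T=T^+$.
\item \textbf{Thin}, with probability $z$: here $G_\omega=\{o\}$, and $T$ consists of $o$ and $C'-1$ distinct uniformly random elements of $T^+\setminus\{o\}$.
\end{itemize}
The expected recall of $G_\omega$ is at least $(1-z)a=1-t$, which is (G1). All costs lie in $[0,2/\lambda]$, which gives (G3).

For (G4), take $\nu=\nu_{\mathrm{wide}}$. The label $o$ has probability $1/C$ under the wide secret and $1/C'\ge1/C$ under the thin one. Conditioned on being different from $o$, the label has the same law under both. Hence
\[
\KL(\nu_{\mathrm{thin}}\|\nu_{\mathrm{wide}})\le\frac1{C'}\log\frac C{C'}\le\frac{\log(1/\zeta)}{\zeta C}.
\]

For (G2), note that every label has $\bar\nu$-mass at most $1/C'\le\zeta^2$. So if $|S|\le1/\zeta$, the expected recall loss alone is at least $1-\zeta$. By (F3), it remains to consider $1/\zeta<|S|\le C/\zeta$. Every label $y\ne o$ has $\Pr(y\notin T)\ge z(1-2\zeta)$. For core labels this holds because $\frac{C'-1}{C-1}\le2\zeta$, and for fillers it follows from (F1). Such labels make up at least a $1-\zeta$ fraction of $S$. Moreover, each core label other than $o$ has mass at most $1/C$, so $\bar\nu(S)\le a+\zeta^2+\zeta$ by (F2). Now~\eqref{eq:cost} gives
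\[
\E_\omega\,\cost_\omega(S)\ge\frac z\lambda(1-3\zeta)+1-a-2\zeta\ge1-5\zeta=1-\eta.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:dilute}]
Let $\zeta=\eta/2$, $z=t/2$ and $q=t/(2-t)$. Then
\[
(1-q)(1-z)=1-t,\qquad qz=\lambda(t)(1-q),\qquad 1-q\ge1-\tau>1/6.
\]
The core is $A=[n]$. The secret $\omega$ is a uniformly random subset of $A$ of size $(1-z)n$, and $G_\omega=\omega$. The target is
\[
T=\begin{cases}
A&\text{with probability }1-q,\\
A\text{ after padding}&\text{with probability }q(1-\alpha),\\
\omega\text{ after padding}&\text{with probability }q\alpha.
\end{cases}
\]
The expected recall of $G_\omega$ is at least $(1-q)(1-z)=1-t$, which is (G1).

For a filler $y$, the probability $\Pr(y\notin T\mid\omega)$ does not depend on $\omega$. For a core label it lies in $[0,\alpha]$. So changing the secret changes the cost of any set by at most $\alpha/\lambda+1\le2/\lambda(t)$, which is (G3).

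For (G4), take $\nu=\bar\nu$. A filler has the same probability under all secrets, and a core label $y$ has
\[
\nu_\omega(y)=\frac{1-q}{n}+\frac qC\bigl(1-\alpha\ind{y\notin\omega}\bigr).
\]
Bounding KL divergence by $\chi^2$ divergence, we obtain
\[
\KL(\nu_\omega\|\bar\nu)\le n\cdot\frac{(\alpha/C)^2}{(1-q)/n}\le\frac{6n^2\alpha^2}{C^2}.
\]

For (G2), the empty set has cost $1$, and by (F3) it remains to consider $0<|S|\le C/\zeta$. A core label is missing from $T$ with probability $\alpha qz=\lambda(1-q)$. This is at most $1/2$, so by (F1) a filler is missing with at least this probability. By (F2), $\bar\nu(S)\le1-q+n/C+\zeta\le1-q+2\zeta$. Now~\eqref{eq:cost} gives $\E_\omega\,\cost_\omega(S)\ge(1-q)+q-2\zeta=1-\eta$.
\end{proof}

\begin{remark}\label{rem:empty}
Suppose $g^\dagger(x)$ is allowed to be empty. Under the thin secret we may then take $G_\omega=\emptyset$ and let $T$ be a uniformly random $C'$-subset of $T^+$. The estimates for (G1)--(G3) still hold, and now $K=0$. The proof of Lemma~\ref{lem:reduction} then shows that for $p'<P_0$, small $\epsilon$, and large constants $N$ and $C$, no finite sample size suffices. So the linear and quadratic regimes both exist only because $g^\dagger$ supplies at least one correct label at every input.
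\end{remark}

\subsection{Weighted Comparisons}

For parts (b) and (c) of Theorem~\ref{thm:upper}, we first modify the class. Whenever $g(x)$ is empty or has more than $C$ labels, we replace it by a fixed singleton. This leaves $g^\dagger$ unchanged almost everywhere. So in these two parts we assume that $1\le|g(x)|\le C$ for all $g$ and $x$.

For $w\in\{\max,C\}$, let $\Delta_w(g)=\E\,W_w(g^\dagger,g)$. By~\eqref{eq:mean},
\begin{equation}\label{eq:delta}
\Delta_C(g)\ge\lp(g),\qquad \Delta_{\max}(g)\ge\E_x\frac{|g(x)\setminus T(x)|}{|T(x)|}.
\end{equation}
For $\beta\in(0,1]$, the hypotheses that lose no comparison by more than $\beta$ form the set
\[
\cH_w(\beta)=\bigl\{g\in\cH:\ \hat\E\,W_w(g',g)\le\beta\ \text{ for all }g'\in\cH\bigr\}.
\]

\begin{lemma}\label{lem:filter}
Let $L=\log(N/\delta)$. Suppose that $w=C$ and $m\ge2C^2L/\beta^2$, or that $w=\max$ and $m\ge16CL/\beta^2$. Then with probability at least $1-\delta$, the set $\cH_w(\beta)$ contains $g^\dagger$, and each of its members satisfies $\Delta_w(g)\le4\beta$.
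\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:upper}(c)]
Output the member of $\cH_C(\epsilon/4)$ that minimizes $\hat\E\,\ind{v\notin g(x)}$. By Lemma~\ref{lem:filter} and~\eqref{eq:delta}, with probability at least $1-\delta/2$ this set contains $g^\dagger$ and all its members have precision loss at most $\epsilon$. By Hoeffding's inequality, with probability at least $1-\delta/2$ all recall losses are estimated to within $\epsilon/2$. The output then has recall loss at most $r+\epsilon$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:filter}]
Fix $g$, and write $W=W_w(g^\dagger,g)$ and $\Delta=\Delta_w(g)\ge0$. We show that with probability at least $1-\delta/N$,
\begin{equation}\label{eq:onesided}
\hat\E\,W\ge\Delta/2-\beta.
\end{equation}
Suppose this holds for every $g$. Then $g^\dagger\in\cH_w(\beta)$ by antisymmetry, and every $g\in\cH_w(\beta)$ has $\Delta_w(g)/2-\beta\le\beta$, as required.

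For both weights, $|W|\le C$. For $w=C$, inequality~\eqref{eq:onesided} follows from Hoeffding's inequality.

Now let $w=\max$, and fix $x$. Each label is revealed with probability at most $1/|T(x)|$, so $\E_v|W|\le2w/|T(x)|$. Since $g^\dagger(x)\subseteq T(x)$, we also have $w\le|T(x)|+|g(x)\setminus T(x)|$. Averaging over $x$ and using~\eqref{eq:delta},
\[
\E\,W^2\le C\,\E|W|\le2C(1+\Delta).
\]
By Bernstein's inequality, with probability at least $1-e^{-L}$,
\[
\Delta-\hat\E\,W\le\sqrt{\frac{4C(1+\Delta)L}{m}}+\frac{4CL}{3m}
\le\frac\Delta2+2\sqrt{\frac{CL}m}+\frac{10CL}{3m}\le\frac\Delta2+\beta.\qedhere
\]
\end{proof}

\subsection{The Committee Algorithm}

One algorithm proves parts (a) and (b) of Theorem~\ref{thm:upper}. It has a mode $j\in\{0,1\}$, in which it aims at precision loss $P_j=P_j(r,r')$. Let $k=\lceil25/(r\epsilon)\rceil$.

A \emph{committee} is a tuple $\bc=(g_1,\dots,g_k)\in\cH^k$. Its union and its disagreement at $x$ are
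\[
A=\bigcup_{i=1}^kg_i(x),\qquad z=1-\frac1k\sum_{i=1}^k\frac{|g_i(x)|}{|A|}\ \in[0,1].
\]
A \emph{policy} is a triple $(\kappa,\gamma,\gamma')\in[r/4,1/2]\times[0,1]^2$. It defines the functions
\[
h(z)=\frac{\gamma\kappa}{\max\{\kappa,z\}},\qquad b(z)=\gamma'\bigl(1-h(z)\bigr).
\]
Both are $(4/r)$-Lipschitz in $z$ and in each of the three parameters. A \emph{rule} $\rho$ consists of a committee and a policy. As a predictor, it outputs $A$ with probability $h(z)$, the whole label space with probability $b(z)$, and the empty set otherwise.

We use three observable functions of an example $(x,v)$. For a hypothesis $g$, write $B=A\cup g(x)$ and define
\begin{align*}
\Hit(\rho)&=h(z)\,\ind{v\in A}+b(z),\\
\Cert_j(\rho,g)&=h(z)\,\frac{|A\setminus g(x)|}{|A|}\,\bigl(1-j\,\ind{v\in A}\bigr)+b(z),\\
\Share(g,\bc)&=\frac{|g(x)|}{|B|}\,\ind{v\in B}+\sum_{i=1}^kW_{\min}(g,g_i).
\end{align*}
The first estimates the recall of $\rho$. The second bounds its precision loss if $g=g^\dagger$. The third overestimates the recall of $g$ if $g=g^\dagger$, and it is written so that its comparison terms cancel under symmetry.

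\begin{framed}
\noindent\textbf{Algorithm (mode $j$):}
\begin{enumerate}
\item \textbf{Keeping the plausible hypotheses.} Start from $\cH$ if $j=0$, and from $\cH_{\max}(1/k^2)$ if $j=1$. Let $\hat\cH$ consist of the members $g$ that satisfy
\[
\hat\E\,\Share(g,\bc)\ge1-r-2/k\quad\text{for all }\bc\in\cH^k.
\]
If $\hat\cH$ is empty, output the empty set function.
\item \textbf{Hedging against all of them.} Find a finitely supported distribution $Q$ over rules with committees in $\hat\cH^k$ such that
\begin{align}
\E_{\rho\sim Q}\,\hat\E\,\Hit(\rho)&\ge1-r'-\frac{20}{rk},\label{eq:hit}\\
\E_{\rho\sim Q}\,\hat\E\,\Cert_j(\rho,g)&\le P_j+\frac{20}{rk}\qquad\text{for all }g\in\hat\cH.\label{eq:cert}
\end{align}
Output the predictor that draws $\rho\sim Q$ and follows it.
\end{enumerate}
\end{framed}

\begin{lemma}\label{lem:sound}
For every rule $\rho$ with committee $\bc=(g_1,\dots,g_k)$:
\begin{enumerate}[label=(\roman*)]
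\item $\lr(\rho)=1-\E\,\Hit(\rho)$;
\item in mode $0$, $\lp(\rho)\le\E\,\Cert_0(\rho,g^\dagger)$;
\item in mode $1$, $\lp(\rho)\le\E\,\Cert_1(\rho,g^\dagger)+\sum_{i=1}^k\Delta_{\max}(g_i)$;
\item $\E\,\Share(g^\dagger,\bc)\ge1-r$.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:feasible}
For every training set with $\hat\cH\ne\emptyset$, the distribution $Q$ in Step 2 exists.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:upper}(a) and (b)]
With $O(C^jk^4\log(N/\delta))$ examples, the following events hold together with probability at least $1-\delta$.
\begin{itemize}
\item For every $g\in\cH$, the empirical mean of $W_{\min}(g^\dagger,g)$ is within $1/k^2$ of its expectation.
\item For every rule $\rho$ with committee $\bc\in\cH^k$, the empirical means of $\Hit(\rho)$, of $\Cert_j(\rho,g^\dagger)$ and of the first term of $\Share(g^\dagger,\bc)$ are within $1/k$ of their expectations.
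\item If $j=1$, the conclusion of Lemma~\ref{lem:filter} holds for $w=\max$ and $\beta=1/k^2$.
\end{itemize}
The first event follows from Hoeffding's inequality, as $|W_{\min}|\le1$. For the second, all the functions take values in $[0,1]$. By the Lipschitz property, it suffices to have accuracy $1/(2k)$ on a grid of $O((k/r)^3)=O(k^6)$ policies. There are at most $N^k$ committees, so a union bound requires only $O(k^3\log(N/\delta))$ examples.

Assume these events. By Lemma~\ref{lem:sound}(iv), $\hat\E\,\Share(g^\dagger,\bc)\ge1-r-2/k$ for all $\bc$, and so $g^\dagger\in\hat\cH$. By Lemma~\ref{lem:feasible}, $Q$ exists. Inequality~\eqref{eq:hit} and Lemma~\ref{lem:sound}(i) bound the recall loss by $r'+21/(rk)$. Inequality~\eqref{eq:cert} for $g=g^\dagger$ and Lemma~\ref{lem:sound}(ii)--(iii) bound the precision loss by
\[
P_j+\frac{21}{rk}+k\cdot\frac4{k^2}\le P_j+\frac{25}{rk}\le P_j+\epsilon.\qedhere
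\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:sound}]
Fix $x$, and write $T=T(x)$, $G=g^\dagger(x)\subseteq T$ and $G_i=g_i(x)$. We argue at $x$ and then average.

Part (i) holds because the recall of a set is the probability that it contains $v$.

For (ii), the outputs $\emptyset$ and $\cY$ have precision loss $0$ and at most $1$, respectively. The output $A$ has precision loss $e=|A\setminus T|/|A|\le|A\setminus G|/|A|$.

For (iii), split $e=e\,\Pr_v(v\notin A)+e\,\Pr_v(v\in A)$. The first term is covered by $\Cert_1$. The second is at most
\[
e\,\frac{|A|}{|T|}=\frac{|A\setminus T|}{|T|}\le\sum_{i=1}^k\frac{|G_i\setminus T|}{|T|},
\]
and~\eqref{eq:delta} completes the bound.

For (iv), we show that $\E_v\,\Share(g^\dagger,\bc)\ge|G|/|T|$. If $G$ is empty, both sides are zero. Otherwise,~\eqref{eq:mean} gives, for nonempty $G_i$,
\[
\E_v\,W_{\min}(G,G_i;v)=\min\Bigl\{\frac{|G|}{|G_i|},1\Bigr\}\frac{|G_i\setminus T|}{|T|}\ge\frac{|G|}{|B|}\cdot\frac{|G_i\setminus T|}{|T|}.
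\]
For empty $G_i$, the first and last expressions are both zero. The sets $G_i\setminus T$ cover $B\setminus T$, so
\[
\E_v\,\Share(g^\dagger,\bc)\ge\frac{|G|}{|B|}\cdot\frac{|B\cap T|+|B\setminus T|}{|T|}=\frac{|G|}{|T|}.\qedhere
\]
\end{proof}

The proof of Lemma~\ref{lem:feasible} rests on the following scalar statement, in which the two boundaries appear.

\begin{lemma}\label{lem:scalar}
Let $I\in\{0,1\}$ and $Z\in[0,1]$ be random variables with $\E[I(1-Z)]\ge1-r$. For each $j\in\{0,1\}$, there is a policy such that
\[
\E\bigl[h(Z)I+b(Z)\bigr]\ge1-r'\qquad\text{and}\qquad \E\bigl[h(Z)Z(1-jI)+b(Z)\bigr]\le P_j.
\]
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:feasible}]
Map each rule with committee in $\hat\cH^k$ to the vector that lists $\hat\E\,\Hit(\rho)$ and $\hat\E\,\Cert_j(\rho,g)$ for $g\in\hat\cH$. These vectors form a compact set. The part of its convex hull that satisfies~\eqref{eq:hit} is compact and convex. So by the minimax theorem, it suffices to show the following: for every distribution $\Pi$ on $\hat\cH$, some $Q$ satisfies~\eqref{eq:hit} and satisfies~\eqref{eq:cert} on average over $g\sim\Pi$.

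Draw $g_0,g_1,\dots,g_k$ independently from $\Pi$, and draw $(x,v)$ uniformly from the training set. All expectations in this proof refer to this experiment. Our $Q$ will use the random committee $\bc=(g_1,\dots,g_k)$ and one fixed policy. Let $G_i=g_i(x)$ and $B=A\cup G_0$, and define
\[
\sigma_i=\frac{|G_i|}{|B|},\qquad I=\ind{v\in B},\qquad Z=1-\frac1{k+1}\sum_{i=0}^k\sigma_i.
\]
The pair $(I,Z)$ is invariant under permutations of $g_0,\dots,g_k$. Hence, for every bounded function $\psi$,
\begin{equation}\label{eq:exchange}
\E\bigl[\psi(I,Z)\,\sigma_0\bigr]=\E\bigl[\psi(I,Z)(1-Z)\bigr].
\end{equation}

\emph{Choosing the policy.} By antisymmetry, $\E\,W_{\min}(g_0,g_i)=0$ for each $i$. Since $g_0\in\hat\cH$, identity~\eqref{eq:exchange} gives
\[
\E[I(1-Z)]=\E[I\sigma_0]=\E\,\Share(g_0,\bc)\ge1-r-2/k.
\]
Independently, with probability $\xi=2/(rk)$, replace $(I,Z)$ by $(1,0)$. For the modified pair, the mean of $1-I(1-Z)$ is at most $(1-\xi)(1+\xi)r\le r$. Take the policy that Lemma~\ref{lem:scalar} provides for it. Both integrands in that lemma lie in $[0,1]$, so the original pair satisfies
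\begin{equation}\label{eq:ideal}
\E\bigl[h(Z)I+b(Z)\bigr]\ge1-r'-\frac2{rk},\qquad
\E\bigl[h(Z)Z(1-jI)+b(Z)\bigr]\le P_j+\frac2{rk}.
\end{equation}

\emph{Leaving out $g_0$.} Let $u=|G_0\setminus A|/|B|$. The $k+1$ sets $G_i\setminus\bigcup_{l\ne i}G_l$ are disjoint subsets of $B$, so by symmetry
\[
\E\,u\le1/k,\qquad \Pr(v\in B\setminus A)\le1/k.
\]
Moreover,
\[
\frac{|A\setminus G_0|}{|A|}\le1-\frac{|A\cap G_0|}{|B|}=1-\sigma_0+u,
\qquad
(1-z)(1-u)=\frac1k\sum_{i=1}^k\sigma_i.
\]
These relations also hold when $A$ or $B$ is empty. The second gives $|z-Z|\le u+1/k$, so $\E|z-Z|\le2/k$. Therefore $\E|h(z)-h(Z)|$ and $\E|b(z)-b(Z)|$ are each at most $8/(rk)$. Replacing $z$ by $Z$ and $\ind{v\in A}$ by $I$, we obtain
\begin{align*}
\E\,\Hit(\rho)&\ge\E\bigl[h(Z)I+b(Z)\bigr]-\frac{17}{rk},\\
\E\,\Cert_j(\rho,g_0)&\le\E\bigl[h(Z)(1-\sigma_0)(1-jI)+b(Z)\bigr]+\frac{18}{rk}.
\end{align*}
By~\eqref{eq:exchange}, we may replace $1-\sigma_0$ by $Z$ in the last expectation. Together with~\eqref{eq:ideal}, this proves the two required inequalities.
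\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:scalar}]
Call the two expectations in the lemma the \emph{hit rate} and the \emph{charge}. The policy with $\gamma=0$ and $\gamma'=1-r'$ has hit rate and charge $1-r'$. This settles the case $j=0$, $r\ge3/4$ and the case $j=1$, $r\ge\tau$.

In the remaining cases we start from $\gamma=1$ and $\gamma'=0$, and write $h=h(Z)$. Let $V=1-I(1-Z)$. Then $V=1$ when $I=0$, $V=Z$ when $I=1$, and $\E V\le r$. We will use
\begin{equation}\label{eq:h}
hZ=\min\{Z,\kappa\},\qquad 1-h\le\frac Z{4\kappa}.
\end{equation}
The inequality is trivial for $Z\le\kappa$, and for $Z>\kappa$ it is equivalent to $(Z-2\kappa)^2\ge0$.

\medskip\noindent\textbf{Mode $0$, with $r<3/4$.}
Let $s=s(r)$. Take $\kappa=1/2$ if $r\le1/2$, and $\kappa=1/(4r)$ otherwise. We claim that
\begin{equation}\label{eq:point0}
hZ+s(1-hI)\le\frac sr\,V.
\end{equation}

First let $r\le1/2$, so that $s=r$. If $I=0$, the left side is at most $1/2+r\le1$. If $I=1$, the claim reads $r(1-h)\le Z(1-h)$. This holds because $h<1$ only when $Z>1/2$.

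Next let $r>1/2$. Then $s/r=s+\kappa=4s\kappa=\frac1{4r(1-r)}\ge1$. If $I=0$, the left side is at most $\kappa+s$. If $I=1$ and $Z\le\kappa$, it equals $Z\le(s/r)Z$. If $I=1$ and $Z>\kappa$, it equals
\[
\kappa+s-\frac{s\kappa}Z=\frac sr\Bigl(1-\frac1{4Z}\Bigr)\le\frac sr\,Z.
\]
This proves~\eqref{eq:point0}.

Let $H=\E[hI]$. Taking expectations in~\eqref{eq:point0} gives $\E[hZ]\le sH$. Since $\kappa\ge1/4$, inequality~\eqref{eq:h} gives $1-hI\le V$, and so $H\ge1-r\ge1-r'$. Now lower $\gamma$ to $(1-r')/H$. The hit rate becomes $1-r'$, and the charge is at most $s(1-r')=P_0$.

\medskip\noindent\textbf{Mode $1$, with $r<\tau$.}
For $t\in[r,\tau]$, take $\kappa=t/4$. Let $H(t)=\E[hI]$ and $U(t)=\E[hZ(1-I)]$ be the hit rate and the charge. We have
\[
hZ(1-I)+\lambda(t)(1-hI)\le\frac{\lambda(t)}t\,V.
\]
For $I=0$, this follows from~\eqref{eq:h} and the identity $t/4+\lambda(t)=\lambda(t)/t$. For $I=1$, it is the inequality in~\eqref{eq:h}. Taking expectations,
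\begin{equation}\label{eq:line}
U(t)\le\lambda(t)\bigl(r/t-1+H(t)\bigr).
\end{equation}
The function $H$ is continuous and nondecreasing, and there are three cases.
\begin{itemize}
\item If $H(r)\ge1-r'$, take $t=r$ and lower $\gamma$ to $(1-r')/H(r)$. The hit rate becomes $1-r'$. By~\eqref{eq:line}, the charge is at most $\lambda(r)(1-r')\le P_1$.
\item If $H(r)<1-r'\le H(\tau)$, choose $t$ with $H(t)=1-r'$. By~\eqref{eq:line}, the charge is at most $\lambda(t)(r/t-r')\le P_1$.
\item If $H(\tau)<1-r'$, take $t=\tau$ and raise $\gamma'$ until the hit rate equals $1-r'$. This is possible, because at $\gamma'=1$ the hit rate is $\E[hI+1-h]\ge\E I\ge1-r\ge1-r'$. The charge rises by the same amount as the hit rate. Since $\lambda(\tau)=1$, inequality~\eqref{eq:line} bounds it by
\[
U(\tau)+1-r'-H(\tau)\le r/\tau-r'\le P_1.\qedhere
\]
\end{itemize}
\end{proof}

\section{Discussion}

Our results mark how far the semi-realizable guarantees of~\cite{CMMS25} can be pushed. For vanishing precision loss, their statistic is optimal up to constants. Without a bound on the set sizes, the best possible precision loss is $P_0$. Between these extremes there is exactly one other rate. The matching upper bounds also show that the two constructions of Example~\ref{ex:two} account for the whole dependence on $C$.

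Several questions remain. First, we did not optimize the dependence on $\epsilon$ in the size-free and linear regimes, and the committee algorithm enumerates $|\cH|^{O(1/(r\epsilon))}$ committees. Second, that algorithm is improper, and its output must stay randomized when $\cD$ has heavy atoms (Remark~\ref{rem:random}). Our lower bounds cover proper and deterministic outputs, but the exact boundaries for such outputs may be higher. Third, we assumed that $g^\dagger$ has no precision loss and that $r'\ge r$. It would be interesting to know whether exponents of $C$ other than $0$, $1$ and $2$ appear when the best hypothesis makes errors of both kinds.

\end{document}
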